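\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of the Gaussian Approximation for Functional
Covariance Across Sampling Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Simultaneous inference for the covariance of noisy, irregularly sampled curves
requires a Gaussian approximation that is valid at every sampling frequency.
Cai, Li and Hu recently established one for a tensor-product B-spline
estimator. We give a short proof of their theorem. One moment bound, for the
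number of observation pairs in the support of a B-spline, controls both the
subject-level scores and the empirical Gram matrix. The estimator is then
linearized by Chebyshev's inequality and coupled in the maximum norm by
Lindeberg's replacement argument. There is no truncation and no separate
analysis of sparse and dense designs, and only textbook results are quoted.
The proof gives an explicit coupling rate, removes two of the original
assumptions, and permits a wider range of knot numbers.

\textbf{Keywords:} B-spline; covariance function; functional data; Gaussian
coupling; Lindeberg method.

\section{Introduction}

The covariance function of a random curve is usually estimated by smoothing
products of distinct measurements on the same subject \citep{YMW05}. The
accuracy of such an estimator depends on how often each curve is measured. It
has a nonparametric rate in sparse designs and a nearly parametric rate in
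dense ones \citep{LH10,ZW16}. \citet{HD26} extend the uniform rates to
spatially dependent curves.

Confidence regions require the distribution of the maximal error as well as its
order. \citet{CWLY16} treated covariance functions under dense sampling, and
\citet{CH24} treated mean functions at all sampling frequencies.
\citet[Theorem~2.1]{CLH26} obtained the corresponding result for covariance
functions. Their standardized spline estimator is uniformly within
$o_p\{(\log n)^{-1/2}\}$ of a Gaussian process, in sparse, dense and
intermediate designs alike. This is the theorem that we prove.

The main difficulty is the dependence among products from one subject. The
approach described by \citet{CLH26} separates three patterns of overlap between
products, approximates the associated covariance kernels by splines, and
combines truncation with a Gaussian approximation in growing dimension. Their
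proofs are in a supplement that we have not seen, so our comparisons refer to
their main text. Their dimension restrictions match those of the Euclidean
coupling in \citet[Theorem~2.1]{MS23}, which rests on the martingale embedding
of \citet{EMZ20}.

Three observations shorten the argument. First, all moment bounds on the data
follow from counting the pairs of design points in a small rectangle, and the
moments of this count can be bounded without enumerating overlaps. Second, the
standard deviation only needs a lower bound. We obtain it by correlating the
score with that of a fully observed curve and by discarding nonnegative
covariances. Third, a spline is bounded by its largest B-spline coefficient, so
a coupling in the maximum norm suffices. In that norm, Lindeberg's method and
H\"older's inequality already cover the full range of the theorem.

The general tools are not new. The scheme of linearization, coupling and
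anti-concentration for series estimators follows \citet{BCCK15}. Our coupling
lemma is a version in expectation of the inequality of \citet{Y78}; see
\citet[Chapter~10]{P02} for the smoothing argument and
\citet{BCCF19} and \citet{CMU25,CMU26} for the maximum norm. \citet{CFF20}
applied the maximum-norm inequality to spline regression with independent
observations. The anti-concentration argument is that of \citet{CCK14,CCK15},
and the bound on the inverse Gram matrix goes back to \citet{D77}. We prove the
versions that we use. Our contribution is the short reduction of the covariance
problem to these tools.

Section~\ref{sec:framework} gives the model and the theorem, and
Section~\ref{sec:conclusion} comments on its scope. The supplement, included
below, contains five lemmas and the complete proof.

\section{Statistical framework and inference}\label{sec:framework}

The data are
\[
Y_{ij}=m(X_{ij})+U_{ij},\qquad
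U_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad
1\le i\le n,\quad 1\le j\le N_i.
\]
The $\xi_i$ are i.i.d.\ centered, jointly measurable processes on $[0,1]$ with
covariance $G$. The $X_{ij}$ are i.i.d.\ with density $f$, and the
$\epsilon_{ij}$ are i.i.d.\ with mean zero and variance one. These three
families are independent. As in Theorem~2.1 of \citet{CLH26}, the mean $m$ is
known.

The counts $N_i$ are deterministic and may depend on $n$. Put
\[
P_{n,k}=n^{-1}\sum_{i=1}^nN_i(N_i-1)\cdots(N_i-k+1),\qquad N=P_{n,2}^{1/2}.
\]
We assume that $N_i\ge2$ and $\max_iN_i(N_i-1)\le CN^2$. \citet{CLH26} impose
the same upper bound together with $N_i\ge4$, and write $\bar{\bar N}$ for $N$.

\paragraph{Notation}
Vectors have Euclidean norm $|\cdot|_2$ and maximum norm $|\cdot|_\infty$. The
induced matrix norms are $\|\cdot\|_{op}$ and $\|\cdot\|_\infty$; the latter is
the largest absolute row sum. We write $\|h\|_\infty=\sup|h|$ for a function and
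$\|V\|_\alpha=(\E|V|^\alpha)^{1/\alpha}$ for a random variable. For an integer
$k\ge0$ and $\nu\in(0,1]$, the space $\mathcal H_{k,\nu}$ consists of functions
with bounded derivatives up to order $k$ and $\nu$-H\"older derivatives of order
$k$. Its usual norm is $\|\cdot\|_{k,\nu}$. Positive constants $c$ and $C$ may
change from line to line. They do not depend on $n$, the subject, the basis
index or the evaluation point. The relations $\lesssim$, $\asymp$ and $\ll$
mean at most the same order, the same order and smaller order.

\subsection{B-spline covariance estimator}

Let $\bm B(x)$ be the B-spline basis of fixed order $p$ on $[0,1]$, with $J$
interior knots and all knot spacings in $[c/J,C/J]$. For
$z=(x,x')\in[0,1]^2$, let $\bm B(z)=\bm B(x)\otimes\bm B(x')$. This vector has
$d=(J+p)^2$ entries $B_\ell(z)$, indexed by $\ell\in\{1,\ldots,J+p\}^2$. Write
$\bm X_{i,ab}=(X_{ia},X_{ib})$, and let $\bm X=(X,X')$ have density
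$f(x)f(x')$. The estimator $\widetilde G$ minimizes
\[
\sum_{i=1}^n\sum_{a\ne b}\{U_{ia}U_{ib}-g(\bm X_{i,ab})\}^2
\]
over $g$ in the span of the $B_\ell$. The population and empirical Gram
matrices are
\[
\mathbf Q=\E\{\bm B(\bm X)\bm B^\top(\bm X)\},\qquad
\widehat{\mathbf Q}=\frac1{nN^2}\sum_{i=1}^n\sum_{a\ne b}
\bm B(\bm X_{i,ab})\bm B^\top(\bm X_{i,ab}).
\]
The population least-squares projection of a function $h$ is
$\Pi h(z)=\bm B^\top(z)\mathbf Q^{-1}\E\{\bm B(\bm X)h(\bm X)\}$.

Following \citet{CLH26}, define the residuals
$R_{i,ab}=U_{ia}U_{ib}-\Pi G(\bm X_{i,ab})$ and the scores
\[
\bm W_i=N^{-2}\mathbf Q^{-1}\sum_{a\ne b}\bm B(\bm X_{i,ab})R_{i,ab},\qquad
\bm W=n^{-1/2}\sum_{i=1}^n\bm W_i.
\]
Each term $\bm B(\bm X_{i,ab})R_{i,ab}$ has mean zero, because
$\E(U_{ia}U_{ib}\mid\bm X_{i,ab})=G(\bm X_{i,ab})$. When $\widehat{\mathbf Q}$
is invertible, the normal equations read
\begin{equation}\label{eq:normal}
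\sqrt n\{\widetilde G(z)-\Pi G(z)\}
=\bm B^\top(z)\widehat{\mathbf Q}^{-1}\mathbf Q\bm W.
\end{equation}
Otherwise $\widetilde G$ may be any measurable minimizer. Set
\[
\mathbf\Sigma=\Cov(\bm W),\qquad s(z)=|\mathbf\Sigma^{1/2}\bm B(z)|_2.
\]

Exchanging the two arguments preserves $G$, the spline space and the law of
$\bm X$. Hence $\Pi G$ is symmetric and $R_{i,ab}=R_{i,ba}$. It follows that
$N^2\mathbf Q\bm W_i=\sum_{a<b}\bm D_{ab}$, where
$\bm D_{ab}=\{\bm B(\bm X_{i,ab})+\bm B(\bm X_{i,ba})\}R_{i,ab}$. With
$\mathbf C_{ab,a'b'}=\Cov(\bm D_{ab},\bm D_{a'b'})$, expanding the covariance
gives
\[
\mathbf\Sigma=\mathbf Q^{-1}\left(
\frac{\mathbf C_{12,12}}{2P_{n,2}}
+\frac{P_{n,3}\mathbf C_{12,13}}{P_{n,2}^2}
+\frac{P_{n,4}\mathbf C_{12,34}}{4P_{n,2}^2}\right)\mathbf Q^{-1}.
\]
Thus $\mathbf\Sigma$ is the matrix
$\mathbf\Sigma_1+\mathbf\Sigma_2+\mathbf\Sigma_3$ of \citet{CLH26}. This
identification is our only use of the expansion.

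\subsection{Gaussian approximation}

Let $\Gamma(x_1,\ldots,x_4)=\E\{\xi_1(x_1)\cdots\xi_1(x_4)\}$. We write it as
$\Gamma(w,z)$ with $w,z\in[0,1]^2$. The following assumptions carry the labels
that they have in \citet{CLH26}.
\begin{itemize}
\item[(A1)] $G\in\mathcal H_{q,\mu}$ with $q\ge1$ and $\mu\in(0,1]$. Put
$q^*=q+\mu$.
\item[(A3)] $\Gamma\in\mathcal H_{0,\beta_2}$ with $\beta_2\in(0,1]$, and
$\Gamma(z,z)-G^2(z)\ge c_\Gamma>0$ for all $z$.
\item[(A5)] $0<c_f\le f\le C_f<\infty$ on $[0,1]$.
\item[(A6)] The function $\sigma$ is bounded and, for some $r\ge3$,
$\E|\epsilon_{11}|^{2r}+\sup_x\E|\xi_1(x)|^{2r}<\infty$.
\item[(A7)] $p\ge q^*$ and
$(J^2/N^2+J/N+1)J^{-4}(n/\log n)^{1-2/r}\to\infty$. In addition:
\begin{itemize}
\item[(1)] if $N\lesssim J$, then $J^{-q^*-1}N\sqrt{n\log n}\to0$ and
$J^{6-8/r}N^{-2+4/r}n^{-1+2/r}\log^2n\to0$;
\item[(2)] if $N\gg J$, then $J^{-q^*}\sqrt{n\log n}\to0$ and
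$J^{4-4/r}n^{-1+2/r}\log^2n\to0$.
\end{itemize}
\end{itemize}
In the original (A6), $r$ is the smaller of two integers exceeding $2$, so
$r\ge3$ there too. If $N/J$ oscillates, the two cases of (A7) are understood
along subsequences. The original (A2) and (A4), which concern conditional
fourth moments of the $U_{ij}$, will not be needed.

All sampling regimes are described by the quantities
\[
\rho=1+\frac JN,\qquad
b_n=\frac{\sqrt n\,J^{-q^*}}{\rho},\qquad
\delta_n=\frac{\rho J^{2+2/r}}{\sqrt n}.
\]
Here $\rho$ is the order of $s(z)$, $b_n$ bounds the standardized bias, and
$\delta_n$ bounds the third moments in the coupling. The proof uses (A7) only
through the following consequence.
\begin{itemize}
\item[(R)] $p\ge q^*$, $\;b_n\log^{1/2}n\to0$ and $\delta_n\log^{5/2}n\to0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assumption (A7) implies (R). Under (A1), (A3), (A5), (A6) and (R), an extension
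of the probability space carries a standard Gaussian vector $\bm G_n$ in
$\mathbb R^d$ such that
$\mathcal Z_n^*(z)=\bm B^\top(z)\mathbf\Sigma^{1/2}\bm G_n/s(z)$ satisfies
\begin{equation}\label{eq:coupling}
\begin{aligned}
\sup_{z\in[0,1]^2}\left|
\frac{\sqrt n\{\widetilde G(z)-G(z)\}}{s(z)}-\mathcal Z_n^*(z)\right|
&=O_p\{b_n+(\delta_n\log n)^{1/3}\}\\
&=o_p\{(\log n)^{-1/2}\}.
\end{aligned}
\end{equation}
For large $n$, both processes take values in $\mathcal C([0,1]^2)$. Moreover,
\begin{equation}\label{eq:kolmogorov}
\sup_{t\in\mathbb R}\left|
\P\left(\sup_z\frac{\sqrt n|\widetilde G(z)-G(z)|}{s(z)}\le t\right)
-\P\left(\sup_z|\mathcal Z_n^*(z)|\le t\right)\right|\to0.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~2.1 of \citet{CLH26}, and (R) is
strictly weaker than (A7). For example, take $p=q^*=4$, $r=3$ and $N\gg J$.
Then (A7) cannot hold, since it requires both $J\gg n^{1/8}$ and
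$J\ll n^{1/12}$. Condition (R) holds for $J\asymp n^\gamma$ whenever
$1/8<\gamma<3/16$.

\section{Concluding remarks}\label{sec:conclusion}

The sampling frequency enters the Gaussian approximation through the single
number $\rho=1+J/N$. A coordinate of the standardized score $\bm W_i/\rho$ has
$\alpha$th absolute moment $O(\rho^{\alpha-2})$ for $2\le\alpha\le r$. It is
important to use this bound at two different exponents. The $r$th moment alone
would replace $\rho$ by $\rho^{3-6/r}$ in $\delta_n$, which is too large to
recover (A7) in sparse designs with large $r$.

We have treated the unified approximation for the covariance surface. The
further results of \citet{CLH26} on limiting regimes, eigensystems and an
estimated mean are not reproved here, and we do not claim that (R) is optimal.

\appendix
\section*{Supplement}

\section{Technical lemmas}

We assume (A1), (A3), (A5), (A6) and (R) in this section, and take $n$ large.
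Since $\rho\le2J$, the condition $b_n\to0$ forces $J\to\infty$. The condition
$\delta_n\to0$ gives $2d\le n$.

Apart from elementary inequalities, we quote four textbook facts. For the first
three, see \citet[Chapter~5]{DL93} and \citet[Chapters~4, 6 and~12]{S07}. The
fourth is the Kantorovich--Rubinstein theorem \citep[Theorem~11.8.2]{D02}.
\begin{itemize}
\item[(T1)] The $B_\ell$ are nonnegative and sum to one, so
$|\bm B^\top(z)\bm v|\le|\bm v|_\infty$. At most $p^2$ of them are nonzero at
any point. The support of each is a rectangle with sides at most $C/J$, and
$B_\ell B_{\ell'}\equiv0$ if $|\ell-\ell'|_\infty\ge p$.
\item[(T2)] $cJ^{-2}|\bm v|_2^2\le\int\{\bm B^\top(z)\bm v\}^2dz
\le CJ^{-2}|\bm v|_2^2$ for all $\bm v\in\mathbb R^d$.
\item[(T3)] If $h\in\mathcal H_{k,\nu}$ on $[0,1]^2$ and $k+\nu\le p$, then
$\inf_{\bm v}\|h-\bm B^\top\bm v\|_\infty\le C\|h\|_{k,\nu}J^{-k-\nu}$.
\item[(T4)] Any two laws on $\mathbb R^d$ with finite means have a coupling
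$(\bm S,\bm S')$ for which
$\E|\bm S-\bm S'|_\infty=\sup_g|\E g(\bm S)-\E g(\bm S')|$. The supremum is over
functions that are $1$-Lipschitz for $|\cdot|_\infty$.
\end{itemize}
Recall also that $\E|\bm Z|_\infty\le\sqrt{2\log(2d)}$ for any centered Gaussian
vector $\bm Z$ in $\mathbb R^d$ whose coordinates have variance at most one.

\begin{lemma}[Spline projection]\label{lem:spline}
We have $\|\mathbf Q^{-1}\|_\infty\le CJ^2$. For $h$ as in (T3),
$\|h-\Pi h\|_\infty\le C\|h\|_{k,\nu}J^{-k-\nu}$.
\end{lemma}

\begin{proof}
By (T2) and (A5), the eigenvalues of $\mathbf Q$ lie in $[cJ^{-2},CJ^{-2}]$.
Hence $\mathbf A=\mathbf I-\mathbf Q/\|\mathbf Q\|_{op}$ satisfies
$\|\mathbf A\|_{op}\le\gamma$ for a constant $\gamma<1$. A row of $\mathbf A^j$
has Euclidean norm at most $\gamma^j$ and, by (T1), at most $(2jp+1)^2$ nonzero
entries. Therefore
\[
\|\mathbf Q^{-1}\|_\infty
\le\|\mathbf Q\|_{op}^{-1}\sum_{j\ge0}\|\mathbf A^j\|_\infty
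\le CJ^2\sum_{j\ge0}(2jp+1)\gamma^j\le CJ^2.
\]
Since $\E B_\ell(\bm X)\le CJ^{-2}$, it follows that
$\|\Pi g\|_\infty\le C\|g\|_\infty$ for bounded $g$. As $\Pi$ fixes splines,
(T3) gives the second claim.
\end{proof}

\begin{lemma}[Pair counts]\label{lem:count}
Let $M_{i\ell}$ be the number of ordered pairs $a\ne b$ for which $\bm X_{i,ab}$
lies in the support of $B_\ell$. For real $\alpha\in[2,r]$,
\[
\|M_{i\ell}\|_\alpha\le C(N/J)^2\rho^{2-2/\alpha},\qquad
\|W_{i\ell}\|_\alpha\le C\rho^{2-2/\alpha}.
\]
In particular, $\Sigma_{\ell\ell}\le C\rho^2$.
\end{lemma}

\begin{proof}
Let $I\times I'$ be the support of $B_\ell$, and let $L$ count the indices
$j\ge3$ with $X_{ij}\in I\cup I'$. Then $M_{i\ell}\le(2+L)^2$. The variable $L$
is binomial and independent of $\bm X_{i,12}$. Its mean $\lambda$ is at most
$CN/J$, because $N_i\le CN$. From $e^t-1\le2t$ on $[0,1]$ we get
$\E e^{L/(1+\lambda)}\le e^2$, so each moment of $(2+L)/(1+N/J)$ is bounded.
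Writing one factor of $M_{i\ell}^\alpha$ as a sum of indicators and using
exchangeability, we obtain
\begin{align*}
\E M_{i\ell}^\alpha
&=N_i(N_i-1)\,
\E\bigl[\mathbf 1\{\bm X_{i,12}\in I\times I'\}M_{i\ell}^{\alpha-1}\bigr]\\
&\le C(N/J)^2\,\E(2+L)^{2\alpha-2}
\le C(N/J)^2(1+N/J)^{2\alpha-2}.
\end{align*}
This is the first bound, since $1+N/J=\rho N/J$.

The function $\Pi G$ is uniformly bounded by Lemma~\ref{lem:spline}. By (A6)
and the Cauchy--Schwarz inequality, the $r$th absolute moment of $R_{i,ab}$
given all design points is therefore at most $C$. Minkowski's inequality,
applied conditionally on the design, gives
\[
\Bigl\|\sum_{a\ne b}B_\ell(\bm X_{i,ab})R_{i,ab}\Bigr\|_\alpha
\le C\|M_{i\ell}\|_\alpha.
\]
The second bound follows from $\|N^{-2}\mathbf Q^{-1}\|_\infty\le C(J/N)^2$ and
another use of Minkowski's inequality.
\end{proof}

\begin{lemma}[Standard deviation]\label{lem:variance}
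We have $\inf_zs(z)\ge c\rho$.
\end{lemma}

\begin{proof}
Fix $z=(x,x')$ and put $K(w)=\bm B^\top(z)\mathbf Q^{-1}\bm B(w)$. Then
$s^2(z)$ is the variance of
\[
T=\bm B^\top(z)\bm W
=\frac1{\sqrt nN^2}\sum_{i=1}^n\sum_{a\ne b}K(\bm X_{i,ab})R_{i,ab}.
\]
We show that $s(z)\ge c$ and that $s(z)\ge cJ/N$.

Let $\eta_i=\xi_i(x)\xi_i(x')-G(z)$ and $h(w)=\Gamma(w,z)-G(w)G(z)$. Then
$\E\eta_i^2=h(z)\ge c_\Gamma$ and
$\E(R_{i,ab}\eta_i\mid\bm X_{i,ab})=h(\bm X_{i,ab})$. By (A1) and (A3),
$\|h\|_{0,\beta_2}\le C$ uniformly in $z$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:spline} give
\[
s(z)\sqrt{h(z)}\ge\Cov\Bigl(T,\,n^{-1/2}\sum_i\eta_i\Bigr)
=\E\{K(\bm X)h(\bm X)\}=\Pi h(z)\ge h(z)-CJ^{-\beta_2}.
\]
As $J\to\infty$, this proves $s(z)\ge c$.

Next, the inner sum in $T$ is $\sum_{a<b}H_{ab}$, where
$H_{ab}=\{K(\bm X_{i,ab})+K(\bm X_{i,ba})\}R_{i,ab}$ is centered and symmetric
in $a,b$. Two different terms are conditionally i.i.d.\ given $\xi_i$ and, if
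they share an index $a$, given also $(X_{ia},\epsilon_{ia})$. As for
$U$-statistics \citep{H48}, their covariance is the variance of their common
conditional mean, and so it is nonnegative. Averaging over the errors first
shows that
\[
\E\{R_{i,ab}^2\mid\bm X_{i,ab}=(y,y')\}
\ge\Var\{\xi_i(y)\xi_i(y')\}\ge c_\Gamma.
\]
Discarding the covariances, we get
\[
s^2(z)\ge\frac{\E H_{12}^2}{2N^2}
\ge\frac{c_\Gamma}{2N^2}\,\E\{K(X,X')+K(X',X)\}^2.
\]
Since $\mathbf Q$ is the Kronecker square of the univariate Gram matrix, $K$
factors as $K(y,y')=k_1(y)k_2(y')$. The cross term is thus
$\E\{K(X,X')K(X',X)\}=[\E\{k_1(X)k_2(X)\}]^2\ge0$. Finally,
\[
\E K^2(\bm X)=\bm B^\top(z)\mathbf Q^{-1}\bm B(z)
\ge cJ^2|\bm B(z)|_2^2\ge cJ^2/p^2
\]
by (T1), (T2) and (A5). Hence $s(z)\ge cJ/N$.
\end{proof}

The remaining two lemmas do not involve the model. In both, $\bm Z$ is a
standard Gaussian vector in $\mathbb R^d$.

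\begin{lemma}[Coupling]\label{lem:coupling}
Let $\bm V_1,\ldots,\bm V_n$ be independent centered vectors in $\mathbb R^d$
with finite third moments, and let $\bm V_i'$ be centered Gaussian with the
covariance of $\bm V_i$. Put
\[
\bm S=n^{-1/2}\sum_i\bm V_i,\qquad
\Lambda=n^{-3/2}\sum_i
\E\bigl(|\bm V_i|_2^2|\bm V_i|_\infty+|\bm V_i'|_2^2|\bm V_i'|_\infty\bigr).
\]
Then $\bm S$ can be coupled with a centered Gaussian vector $\bm S'$ of the same
covariance so that $\E|\bm S-\bm S'|_\infty\le4\{\Lambda\log(2d)\}^{1/3}$.
\end{lemma}

\begin{proof}
We may assume $\Lambda>0$. Let $g$ be $1$-Lipschitz for $|\cdot|_\infty$, and
set $g_\tau(\bm y)=\E g(\bm y+\tau\bm Z)$ for $\tau>0$. Then
$\|g-g_\tau\|_\infty\le\tau\sqrt{2\log(2d)}$. Differentiating the Gaussian
density gives
\[
\bm v^\top\nabla^2g_\tau(\bm y)\bm v
=\tau^{-2}\,\E\bigl[g(\bm y+\tau\bm Z)\{(\bm v^\top\bm Z)^2-|\bm v|_2^2\}\bigr].
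\]
When $\bm y$ moves to $\bm y+t\bm v$ with $t\ge0$, the right side changes by at
most $2t\tau^{-2}|\bm v|_2^2|\bm v|_\infty$. By Taylor's formula with integral
remainder,
\[
\bigl|g_\tau(\bm y+\bm v)-g_\tau(\bm y)-\bm v^\top\nabla g_\tau(\bm y)
-\tfrac12\bm v^\top\nabla^2g_\tau(\bm y)\bm v\bigr|
\le\frac{|\bm v|_2^2|\bm v|_\infty}{3\tau^2}.
\]
Take all $2n$ vectors independent, and replace $\bm V_i$ by $\bm V_i'$ in
$\bm S$ one index at a time. At each step, expand around the sum of the other
$n-1$ terms. The terms of order at most two cancel in expectation, because means
and covariances agree. Summing the remainders yields
\[
\Bigl|\E g(\bm S)-\E g\Bigl(n^{-1/2}\sum_i\bm V_i'\Bigr)\Bigr|
\le2\tau\sqrt{2\log(2d)}+\frac{\Lambda}{3\tau^2}.
\]
Choose $\tau=\Lambda^{1/3}\{\log(2d)\}^{-1/6}$ and apply (T4).
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $\mathcal U$ be a nonempty set of Euclidean unit vectors, and let
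$M=\sup_{\bm u\in\mathcal U}|\bm u^\top\bm Z|$. For every $\varepsilon>0$,
\[
\sup_t\P(|M-t|<\varepsilon)\le2\varepsilon+3(\varepsilon\,\E M)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal U=-\mathcal U$ and drop the absolute value. Let $\phi$
and $\Phi$ be the standard normal density and distribution function. If
$\mathcal U$ is finite, the maximizer is almost surely unique. Summing over its
possible values $\bm u$ and conditioning on $\bm u^\top\bm Z=t$, we find that
$M$ has density $\phi(t)A(t)$, where
\[
A(t)=\sum_{\bm u\in\mathcal U}
\P\bigl\{\bm v^\top(\mathbf I-\bm u\bm u^\top)\bm Z\le t(1-\bm v^\top\bm u)
\text{ for all }\bm v\in\mathcal U\bigr\}.
\]
The function $A$ is nondecreasing because $\bm v^\top\bm u\le1$. For $t\ge0$,
the usual lower bound on Mills' ratio then gives
\[
1\ge\P(M\ge t)\ge A(t)\{1-\Phi(t)\}\ge A(t)\phi(t)/(1+t).
\]
Hence $\P(t_1<M<t_2)\le(t_2-t_1)(1+t_2)$ whenever $t_1<t_2$ and $t_2\ge0$. This
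inequality extends to general $\mathcal U$ by Fatou's lemma, applied along
increasing finite subsets with dense union. For any $t_0>0$, splitting according
to whether $M<t_0$ now gives
\[
\P(|M-t|<\varepsilon)\le2\varepsilon(1+t_0)+\E M/t_0.
\]
Take $t_0=(\E M/\varepsilon)^{1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: (A7) implies (R).}
We have $\rho\asymp J/N$ in case (1) of (A7) and $\rho\to1$ in case (2). In
either case, the two restrictions listed there are equivalent to
\[
b_n\log^{1/2}n\to0,\qquad
(\delta_n^2J^\kappa)^{1-2/r}\log^2n\to0,\qquad
\text{where }\kappa=\frac8{r(r-2)}.
\]
Since $\rho\le2J$, the first gives $J^{q^*+1}\gg\sqrt n$, and so
$J^\kappa\gg\log^5n$. The second gives $\delta_n^2J^\kappa\to0$. Thus
$\delta_n^2\log^5n\to0$, and (R) holds. If $N/J$ oscillates, the same conclusion
follows because every subsequence has a further subsequence in one of the two
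cases. From now on we use only (R).

\paragraph{Step 2: linearization.}
The entry $\widehat Q_{\ell\ell'}$ has mean $Q_{\ell\ell'}$. It is an average of
$n$ independent variables, of which the $i$th lies between $0$ and
$N^{-2}M_{i\ell}$. By Lemma~\ref{lem:count} with $\alpha=2$, its variance is at
most $C\rho^2/(nJ^4)$. By (T1), all but at most $4p^2$ entries in each row
vanish identically. Consequently,
\[
\E\|\widehat{\mathbf Q}-\mathbf Q\|_\infty^2
\le4p^2\sum_{\ell,\ell'}\Var(\widehat Q_{\ell\ell'})
\le\frac{C\rho^2}{nJ^2},\qquad
\E|\bm W|_\infty^2\le\sum_\ell\Sigma_{\ell\ell}\le C\rho^2J^2.
\]
Lemma~\ref{lem:spline} and Chebyshev's inequality give
$\|\mathbf Q^{-1}\widehat{\mathbf Q}-\mathbf I\|_\infty
=O_p(\rho J/\sqrt n)=o_p(1)$. By the Neumann series, $\widehat{\mathbf Q}$ is
invertible with probability tending to one, and
$\|\widehat{\mathbf Q}^{-1}\mathbf Q-\mathbf I\|_\infty=O_p(\rho J/\sqrt n)$.
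On this event, \eqref{eq:normal}, (T1) and Lemma~\ref{lem:spline} yield
\begin{equation}\label{eq:linear}
\begin{aligned}
\rho^{-1}\bigl\|\sqrt n(\widetilde G-G)-\bm B^\top\bm W\bigr\|_\infty
&\le\|\widehat{\mathbf Q}^{-1}\mathbf Q-\mathbf I\|_\infty
\frac{|\bm W|_\infty}{\rho}
+\frac{\sqrt n}{\rho}\|\Pi G-G\|_\infty\\
&=O_p(\rho J^2/\sqrt n+b_n)=O_p(\delta_n+b_n).
\end{aligned}
\end{equation}

\paragraph{Step 3: coupling.}
We apply Lemma~\ref{lem:coupling} to $\bm V_i=\bm W_i/\rho$. By
Lemma~\ref{lem:count},
\[
\|V_{i\ell}\|_\alpha\le C\rho^{1-2/\alpha},\qquad 2\le\alpha\le r.
\]
The Gaussian counterparts satisfy the same bound, because
$\|V'_{i\ell}\|_\alpha\le C\|V_{i\ell}\|_2\le C$ and $\rho\ge1$. Choose
$\alpha=2r/(r-1)$. Then $2/\alpha+1/r=1$, and $\alpha\le r$ because $r\ge3$.
H\"older's inequality gives
\begin{align*}
\E\bigl(|\bm V_i|_2^2|\bm V_i|_\infty\bigr)
&\le\Bigl(\sum_\ell\|V_{i\ell}\|_\alpha^2\Bigr)
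\Bigl(\sum_\ell\E|V_{i\ell}|^r\Bigr)^{1/r}\\
&\le C\,d\rho^{2/r}\cdot d^{1/r}\rho^{1-2/r}=C\rho\,d^{1+1/r},
\end{align*}
and likewise for $\bm V_i'$. Hence $\Lambda\le C\delta_n$.

On an extension of the probability space, draw $\bm S'$ from its conditional law
given $\bm S=\bm W/\rho$ under the coupling of Lemma~\ref{lem:coupling}. Then
draw $\bm G_n$ from the conditional law of a standard Gaussian vector $\bm Z$
given $\mathbf\Sigma^{1/2}\bm Z=\rho\bm S'$. This does not require
$\mathbf\Sigma$ to be invertible. The vector $\bm G_n$ is standard Gaussian, and
\begin{equation}\label{eq:vector}
\rho^{-1}\E|\bm W-\mathbf\Sigma^{1/2}\bm G_n|_\infty
\le C(\delta_n\log n)^{1/3}.
\end{equation}
Now \eqref{eq:coupling} follows from \eqref{eq:linear}, \eqref{eq:vector}, (T1),
Lemma~\ref{lem:variance} and (R). The basis is continuous because $p\ge q^*>1$,
and $s$ is continuous and positive. Both processes therefore have continuous
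paths.

\paragraph{Step 4: the law of the supremum.}
Let $T_n=\sup_z\sqrt n|\widetilde G(z)-G(z)|/s(z)$ and
$M_n=\sup_z|\mathcal Z_n^*(z)|$. By (T1), Lemma~\ref{lem:variance} and the bound
$\Sigma_{\ell\ell}\le C\rho^2$,
\[
\E M_n\le C\rho^{-1}\E|\mathbf\Sigma^{1/2}\bm G_n|_\infty\le C\sqrt{\log n}.
\]
By \eqref{eq:coupling}, there is a positive sequence
$\varepsilon_n=o\{(\log n)^{-1/2}\}$ with
$\P(|T_n-M_n|\ge\varepsilon_n)\to0$. Apply Lemma~\ref{lem:anti} to the unit
vectors $\mathbf\Sigma^{1/2}\bm B(z)/s(z)$. For every $t$,
\begin{align*}
|\P(T_n\le t)-\P(M_n\le t)|
&\le\P(|T_n-M_n|\ge\varepsilon_n)+\P(|M_n-t|<\varepsilon_n)\\
&\le\P(|T_n-M_n|\ge\varepsilon_n)
+2\varepsilon_n+3(\varepsilon_n\E M_n)^{1/2}.
\end{align*}
The last bound does not depend on $t$ and tends to zero. This proves
\eqref{eq:kolmogorov}.\qed

\end{document}
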